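\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\Base}{\mathsf{Base}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Learning Non-Discriminatory Predictors at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many examples are needed to compete, under equalized odds, with the best non-discriminatory predictor in a class of VC dimension $d$. Woodworth et al.\ gave a procedure whose excess loss and discrimination both decay like $n^{-1/2}$. We improve both bounds, obtaining rates that adapt to the loss of the comparator and to the label probabilities, with no extra logarithmic factors. We prove a matching lower bound for all group--label probabilities and at every loss level, provided the tolerance for discrimination is at most the tolerance for loss. In particular, when a perfect predictor exists, the optimal discrimination is of order $\sqrt d/n$.
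\end{abstract}

\section{Introduction}

A predictor trained on past decisions can be tested for discrimination only as precisely as the data allow, and the data are thinnest for the smallest groups. It is therefore important to know how much accuracy, and how much parity between groups, a given number of examples can buy.

We predict a label $Y\in\{0,1\}$ from features $X\in\cX$ and a protected attribute $A\in\{1,\dots,k\}$, where $k\ge2$. A randomized predictor is a function $f(x,a)\in[0,1]$, the probability of predicting $1$. Its loss and its conditional error rates are
\[
\cL(f)=\bE|f(X,A)-Y|,\qquad e_{ya}(f)=\bE\big[\,|f(X,A)-y|\ \big|\ Y=y,A=a\big].
\]
We use the equalized odds criterion of \citet{hardt}, in the approximate form of \citet{wgos}.

\begin{definition}[Discrimination]
Let $\Gamma_y(f)=\max_{a,a'}|e_{ya}(f)-e_{ya'}(f)|$ and $\Gamma(f)=\max_y\Gamma_y(f)$. The predictor $f$ is non-discriminatory if $\Gamma(f)=0$.
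\end{definition}

Three summaries of the probabilities $P_{ya}=\bP(Y=y,A=a)>0$ will appear:
\[
\pi_y=\sum_aP_{ya},\qquad p_y=\min_aP_{ya},\qquad \rho=\min_y\frac{p_y}{\pi_y}=\min_{y,a}\bP(A=a\mid Y=y).
\]
Put $p=\min_yp_y$, so that $\rho\ge p$. Let $\cH$ be a class of binary predictors of VC dimension at most $d$, and let $Y^*\in\cH$ be non-discriminatory with loss $L^*$. For $k=2$ and $u=\log(k/\delta)$, the main theorem of \citet{wgos} uses $n$ examples to produce, with probability $1-\delta$, a predictor $\tilde Y$ with
\begin{equation}\label{eq:old}
\cL(\tilde Y)-L^*\lesssim\sqrt{\frac{d+u}{np}},\qquad\Gamma(\tilde Y)\lesssim\sqrt{\frac u{np}}.
\end{equation}
Theorem~\ref{thm:upper} replaces this, for any $k$, by
\begin{equation}\label{eq:new}
\cL(\tilde Y)-L^*\lesssim\sqrt{\frac{d+u}{n\rho}\Big(L^*+\frac{d+u}{n\rho}\Big)},\qquad
\Gamma_y(\tilde Y)\lesssim\sqrt{\frac u{np_y}\min\Big\{1,\ \frac{L^*}{\pi_y}+\frac{d+u}{np_y}\Big\}}.
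\end{equation}
Up to constants, \eqref{eq:new} is never worse than \eqref{eq:old}, and it can be much better. Fix $\delta$ and let $k=2$. If $L^*=0$, the sample size that guarantees excess loss $\epsilon$ and discrimination $\alpha$ falls from
\[
\frac d{p\epsilon^2}+\frac1{p\alpha^2}\qquad\text{to}\qquad\frac d{\rho\epsilon}+\frac{\sqrt d}{p\alpha}.
\]
If the groups are equally likely and independent of a rare label of probability $\pi$, and $L^*\le\pi$, the excess loss falls from $\sqrt{d/(\pi n)}$ to $\sqrt{\pi d/n}+d/n$. Theorem~\ref{thm:lower} shows that the resulting sample size is optimal when $\alpha\le\epsilon$. This includes the term $\sqrt d/(p\alpha)$: discrimination can be made independent of the dimension at the rate $n^{-1/2}$, but not at the rate $n^{-1}$.

Later work has extended \eqref{eq:old} in other directions. \citet{agarwal} obtain excess loss of order $\sqrt{d/n}$ with discrimination of order $\sqrt{d/(np)}$. Their sample size can be smaller than ours when $\alpha\gg\epsilon$, but not when $\alpha\le\epsilon$. \citet{cotter} obtain dimension-free generalization for general constraints that can be satisfied with a margin. Another line of work competes with the fair Bayes rule, under assumptions on the distribution or on a plug-in estimate \citep{fairee,zeng,hou}. \citet{kl} give fast rates for equal opportunity, for finite classes in the realizable case. To our knowledge, neither the rates \eqref{eq:new} nor a matching lower bound was known.

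Without fairness constraints, the optimal excess loss is $\sqrt{L^*(d+u)/n}+(d+u)/n$. Empirical risk minimization misses it by a logarithmic factor \citep{hlz}, and it was attained only recently, by \citet{mqz}. Their theorem controls a single weighted sum of the two error rates. We must control each rate separately, in every group, at a common level that depends on the data, and a union bound over a grid of weights would bring a logarithm back. Our main tool is a way to shrink all hypotheses toward a pilot predictor so that both of their error rates can be certified at once, without the logarithm.

In Section~\ref{sec:level} we reduce non-discrimination to controlling the worst group's error rates. Section~\ref{sec:upper} gives the learning procedure and its guarantee, and Section~\ref{sec:lower} gives the lower bound. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. As in \citep{mqz}, we assume that data-dependent maps are measurable and that minimal risks over a class are attained.

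\section{Leveling Error Rates by Post Hoc Correction}\label{sec:level}

Write $\bar e_y(f)=\max_ae_{ya}(f)$. We can raise every group's error rates to these levels by randomizing the prediction. This idea is from \citep{hardt} and \citep[Lemma 4]{wgos}. We need an explicit version that works from estimates.

Given estimates $\hat e_{ya}\in[0,1]$, let $\theta_y=\max_a\hat e_{ya}$. If $\theta_0+\theta_1\ge1$, let $\tilde f$ be the constant $\theta_0$. Otherwise let
\begin{equation}\label{eq:correct}
\kappa_a=\frac{1-\theta_0-\theta_1}{1-\hat e_{0a}-\hat e_{1a}},\qquad b_{ya}=\theta_y-\kappa_a\hat e_{ya},\qquad\tilde f(x,a)=b_{0a}+\kappa_af(x,a).
\end{equation}

\begin{lemma}\label{lem:level}
If $|\hat e_{ya}-e_{ya}(f)|\le\nu_y$ for all $y,a$, then $\Gamma_y(\tilde f)\le2\nu_y$ and $\bar e_y(\tilde f)\le\bar e_y(f)+2\nu_y$.
\end{lemma}
\begin{proof}
We have $\theta_y\le\bar e_y(f)+\nu_y$. In the constant case, the error rates are $\theta_0$ and $1-\theta_0\le\theta_1$ in every group. Otherwise $\kappa_a\in[0,1]$, $b_{ya}\ge0$ and $b_{0a}+b_{1a}+\kappa_a=1$. Hence $\tilde f\in[0,1]$ and
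$e_{ya}(\tilde f)=b_{ya}+\kappa_ae_{ya}(f)=\theta_y+\kappa_a(e_{ya}(f)-\hat e_{ya})$, which is within $\nu_y$ of $\theta_y$.
\end{proof}

The task is thus to make $\sum_y\pi_y\bar e_y(f)$ nearly as small as $L^*$. Each $\bar e_y(f)$ should also be small on its own, since it bounds the variance of the estimates $\hat e_{ya}$.

\section{Learning Non-discriminatory Predictors with Fast Rates}\label{sec:upper}

We need only that each class $\cH_a=\{h(\cdot,a):h\in\cH\}$ has VC dimension at most $d$, where $d\ge1$ is an integer. We use the following weak, constant-factor consequence of \citep[Theorem 1]{mqz}.

\begin{fact}\label{fact:base}
There are a deterministic learner $\Base$ and an absolute constant $C_0\ge1$ with the following property. For any binary class $\mathcal G$ of VC dimension at most $d$, any distribution and any $s\ge1$, its binary output on $N$ i.i.d.\ examples has error at most $C_0\big(\min_{h\in\mathcal G}\mathrm{err}(h)+(d+s)/N\big)$ with probability at least $1-e^{-s}$.
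\end{fact}

\subsection{Three step framework}

Let $t=\lceil\log(k/\delta)\rceil+t_0$, for a sufficiently large absolute integer $t_0$, and let $D=d+t$. If $n_{ya}$ examples fall in cell $(y,a)$, put
\[
w_y=\frac1n\sum_an_{ya},\qquad m_y=\Big\lfloor\frac{\min_an_{ya}}{32}\Big\rfloor,\qquad N_y=\frac{m_y}{w_y},\qquad N=\lfloor\min_yN_y\rfloor.
\]
If some $m_y<t+2$, output a constant. Otherwise form eight disjoint batches, each with $4m_y$ examples from every cell $(y,a)$. Let $\cD_{ya}$ be the law of $(X,Y)$ in that cell. To draw from a mixture of $\cD_{0a}$ and $\cD_{1a}$, we toss a coin for the label and take the next example of that cell in the current batch. A computation that exhausts its batch returns an arbitrary result.

When working within one group we drop the index $a$. We write $\mu=w_0\cD_{0a}+w_1\cD_{1a}$, $R_y(f)=w_ye_{ya}(f)$ and $R=R_0+R_1$. Hats denote empirical versions on the current batch. A subset of $\cX$ is identified with its product with $\{0,1\}$.

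\subsection*{Step 1: A pilot predictor}

The pilot $g$ is trained separately in each group. We describe it for $N_0\le N_1$; otherwise exchange the roles of the labels. Let $\beta=D/N_0$ and $I=\lfloor\log_2(N_1/N_0)\rfloor$.

For $0\le i\le I$, run $\Base$ for $\cH_a$ on $\lceil(w_0+2^iw_1)N_0\rceil$ draws from the mixture with weights proportional to $(w_0,2^iw_1)$. Call the result $g_i$. All these runs reuse batch 1. Next compute $\hat R_y$ from $m_y$ examples of label $y$ in batch 2. \emph{Retain} $i$ if $\hat R_1(g_i)\le5C_02^{-i}\beta$. For retained $i$, let $\bar g_i$ be the product of the $g_l$ over retained $l\ge i$. The pilot is $g=\bar g_{\hat\imath}$, where $\hat\imath$ is the largest retained index with $\hat R_0(\bar g_{\hat\imath})\le5C_0\beta$. If there is no such index, $g=g_0$.

Now estimate each pilot's error $R(g)$ from $N$ draws from $\mu$ in batch 3, and let $\hat R_{\max}$ be the largest estimate over the groups. Let $J\ge1$ be the least integer with $4^JD/N\ge2\hat R_{\max}+2D/N$. Set
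\begin{equation}\label{eq:scales}
r=4^JD/N,\qquad\Delta=2^JD/N=2^{-J}r=\sqrt{rD/N}.
\end{equation}
If $r\le2C_1D/N$, with $C_1$ the absolute constant in \eqref{eq:r} below, let $f$ use the pilot in each group and skip Step 2.

\subsection*{Step 2: Shrinkage toward the pilot}

In each group, let $E=\{(x,y):g(x)\ne y\}$ and $S_h=\{x:h(x)\ne g(x)\}$. Switching from $g$ to $h$ repairs the errors in $S_h\cap E$ and creates errors in $S_h\setminus E$. Using batches 4--6, we build regions $V_1,\dots,V_J\subseteq\cX$ that have small mass but contain most of the errors that a good hypothesis repairs. Their construction is given with the proof of Lemma~\ref{lem:cover}.

Let $W_j=V_j\setminus(V_1\cup\dots\cup V_{j-1})$ and $\eta_j=2^{j/2-J}/4$. For $h\in\cH_a\cup\{g\}$ define
\[
f_h=g+\sum_{j=1}^J(1-\eta_j)\mathbf 1_{W_j}\,(h-g).
\]
The errors of label $y$ that $h$ creates and repairs in $W_j$ are
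\[
Q^+_{jy}(h)=(S_h\cap W_j\cap\{Y=y\})\setminus E,\qquad Q^-_{jy}(h)=S_h\cap W_j\cap\{Y=y\}\cap E.
\]
From $N$ draws from $\mu$ in batch 7, compute
\[
U_y(h)=\hat R_y(g)+\sum_{j=1}^J\Big[\hat\mu\big(Q^+_{jy}(h)\big)-(1-2\eta_j)\,\hat\mu\big(Q^-_{jy}(h)\big)\Big].
\]
Restoring the group index, choose finite mixtures $q_a$ over $\cH_a\cup\{g_a\}$, where $g_a$ is the pilot of group $a$, that minimize
\begin{equation}\label{eq:lp}
\Phi(q)=\sum_y\max_a\bE_{h\sim q_a}U_{ya}(h).
\end{equation}
This is a finite linear program, because $U_{ya}(h)$ depends on $h$ only through its values on the sample. Let $f(\cdot,a)=\bE_{h\sim q_a}f_h$.

\subsection*{Step 3: Leveling}

Estimate $e_{ya}(f)$ by averaging $|f-y|$ over $m_y$ examples of that cell in batch 8. Output the predictor $\tilde Y=\tilde f$ of Section~\ref{sec:level}.

\subsection{Statistical guarantees}

The procedure is given only $\cH$, $d$, $\delta$ and the sample. The comparator may be randomized.

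\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/2)$, $u=\log(k/\delta)$ and $n\ge Cu/p$. For any distribution, and any non-discriminatory mixture $Y^*$ of members of $\cH$ with loss $L^*$, with probability at least $1-\delta$,
\begin{align*}
\cL(\tilde Y)&\le L^*+C\sqrt{\frac{d+u}{n\rho}\Big(L^*+\frac{d+u}{n\rho}\Big)},\\
\Gamma_y(\tilde Y)&\le C\sqrt{\frac u{np_y}\min\Big\{1,\ \frac{L^*}{\pi_y}+\frac{d+u}{np_y}\Big\}}\qquad(y=0,1).
\end{align*}
Consequently, if $L^*\le\tau$ and $\epsilon,\alpha\in(0,1)$, then $C\,n_0(u)$ examples give excess loss at most $\epsilon$ and discrimination at most $\alpha$, where
\begin{equation}\label{eq:n0}
n_0(u)=\frac{(d+u)(\tau+\epsilon)}{\rho\,\epsilon^2}+\max_y\frac1{p_y}\bigg(\frac{\tau u}{\pi_y\alpha^2}+\frac{\sqrt{(d+u)u}}{\alpha}\bigg).
\end{equation}
\end{theorem}

The proof rests on three lemmas, each concerning a single group. They hold conditionally on the attributes and labels of the sample, and on all earlier steps. Call an event \emph{likely} if it fails with probability at most $Ce^{-t}$, with $C$ independent of $t_0$. Let $\ell_y$ be the common value of $e_{ya}(Y^*)$, and let $\lambda=w_0\ell_0+w_1\ell_1$.

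The first lemma controls each error rate of the pilot up to a constant factor, in terms of that label's own sample size.

\begin{lemma}\label{lem:pilot}
It is likely that $R_y(g)\le C(\lambda+D/N_y)$ for both $y$.
\end{lemma}

The second locates the errors that can be repaired.

\begin{lemma}\label{lem:cover}
Suppose $R(g)\le r$. From three batches of $N$ draws from $\mu$ one can construct $V_1,\dots,V_J$ such that:
\textbf{a)} it is likely that $\mu(V_j)\le C4^jr$ for all $j$;
\textbf{b)} for each fixed $h\in\cH_a$, it is likely that $\mu\big((S_h\cap E)\setminus V_j\big)\le C2^{-j}(r+\mu(S_h))$ for all $j$.
\end{lemma}

The third says that $U_y$ is a uniformly valid upper estimate, and is accurate for any fixed hypothesis.

\begin{lemma}\label{lem:shrink}
Suppose $R(g)\le r$. Then:
\textbf{a)} it is likely that $R_y(f_h)\le U_y(h)+C\Delta$ for both $y$ and all $h\in\cH_a\cup\{g\}$;
\textbf{b)} for each fixed such $h$, it is likely that $U_y(h)\le R_y(h)+C(\Delta+2^{-J}R(h))$ for both $y$.
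\end{lemma}

The logarithm disappears for the following reason. Uniform convergence on $W_j$ costs only a factor $j$, because $W_j$ has mass $2^{O(j)}r$. A good hypothesis repairs errors of mass only $O(2^{-j}r)$ there, so we can afford shrinkage that grows like $2^{j/2}$. This turns the costs into a convergent series. The proofs are in Appendix~\ref{app:upper}.

\section{Statistical Limits of Non-discriminatory Learning}\label{sec:lower}

Fix the probabilities $(P_{ya})$ and the parameters $d,\tau,\epsilon,\alpha,\delta$. Say that $n$ \emph{suffices} if every class $\cH$ of VC dimension at most $d$ has a learner with the following guarantee. For every distribution with these probabilities, and every non-discriminatory $Y^*\in\cH$ with $\cL(Y^*)\le\tau$, its output $f$ on $n$ examples satisfies $\cL(f)\le\cL(Y^*)+\epsilon$ and $\Gamma(f)\le\alpha$ with probability at least $1-\delta$. The learner may be improper and randomized, may use $A$, and may know all the parameters.

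\begin{theorem}\label{thm:lower}
Let $k\ge2$, $d\ge1$, $\delta\le e^{-32}$ and $\pi_{\min}=\min_y\pi_y$. Let $0\le\tau\le\pi_{\min}$ and $0<\alpha\le\epsilon\le\pi_{\min}/32$. If $n$ suffices, then $n\ge c\,n_0(\log(1/\delta))$.
\end{theorem}

Thus in this range the sample complexity is $\Theta(n_0(\log(1/\delta)))$ for two groups, and more generally whenever $k\le1/\delta$. The restrictions involving $\pi_{\min}$ are natural, since a constant predictor is non-discriminatory and has loss $\pi_{\min}$.

The terms involving $\epsilon$ adapt the classical lower bounds of \citep{ehkv,dl}. We place the hard instance in the rarest cell of one label and make the other groups uninformative. The term $\sqrt{(d+u)u}/(p_y\alpha)$ comes from the fluctuation of the mass that the sample misses. An accurate learner must reject most unseen points, and it cannot tell how many of them are positive. Appendix~\ref{app:lower} has the proof.

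\section{Conclusion}

We determined the sample complexity of learning under equalized odds, up to absolute constants, as a function of the comparator's loss and the group--label probabilities. The rates \eqref{eq:old} of Woodworth et al.\ are optimal for balanced labels and constant comparator loss, and can be improved in the other regimes described by \eqref{eq:new}. Our lower bound covers $\alpha\le\epsilon$. We have not determined the trade-off for $\alpha\gg\epsilon$, nor the exact dependence on $\log k$. The procedure uses $A$ at prediction time, and we make no claim of computational efficiency.

\appendix
\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Concentration tools}

Let $Z_i\in[0,1]$ be adapted random variables with conditional means $M_i$. Each of
\begin{equation}\label{eq:chernoff}
\sum Z_i\le2\sum M_i+s,\qquad\sum M_i\le2\sum Z_i+2s
\end{equation}
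fails with probability at most $e^{-s}$. This follows from Markov's inequality and the conditional bounds $\bE e^{Z_i}\le e^{2M_i}$ and $\bE e^{-Z_i}\le e^{-M_i/2}$. We also use Bernstein's inequality: the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $M$ is within $\sqrt{2Ms/N}+s/N$ of $M$, except with probability $2e^{-s}$.

Each mixture sample in the procedure uses at most $m_y+1$ examples of label $y$ in expectation. By \eqref{eq:chernoff}, it is likely to use at most $2m_y+2+t\le4m_y$. We may therefore extend each batch by fictitious independent examples and treat these samples as i.i.d. We need this for only a bounded number of samples per group. In Step 1 these are the runs $i=0$ and $i=i^*$ below, and the other $g_i$ may be arbitrary.

\begin{fact}[\citep{lls}; see {\citep[Theorem 2.11]{hs}}]\label{fact:lls}
Let $\mathcal Q$ be a class of sets of VC dimension at most $d$, let $\eta,\sigma\in(0,1/2]$, and let $s\ge1$. If $N\ge C(d\log(1/\sigma)+s)/(\eta^2\sigma)$, then with probability at least $1-e^{-s}$ over $N$ draws from $\mu$,
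\begin{equation}\label{eq:relative}
|\hat\mu(Q)-\mu(Q)|\le\eta(\mu(Q)+\sigma)\qquad\text{for all }Q\in\mathcal Q.
\end{equation}
\end{fact}

\begin{lemma}\label{lem:local}
Let $\mathcal Q,\eta,s$ be as above. Suppose that all $Q\in\mathcal Q$ lie in a set $W$ with $\mu(W)\le M$, and that $0<\sigma\le M/2$. If $N\ge C(d\log(M/\sigma)+s)/(\eta^2\sigma)$, then \eqref{eq:relative} holds with probability at least $1-3e^{-s}$.
\end{lemma}
\begin{proof}
Suppose $M\ge1$. If $\sigma\le1/2$, use Fact~\ref{fact:lls}. If $\eta\sigma\ge1$, the claim is trivial. Otherwise use Fact~\ref{fact:lls} with parameters $(\eta\sigma/2,1/2)$, which bounds every deviation by $\eta\sigma$.

Suppose $M<1$. Using an auxiliary uniform coordinate, enlarge $W$ to have mass exactly $M$. By Bernstein's inequality, the number $N'$ of draws in $W$ satisfies $|N'/N-M|\le\eta M/3$, except with probability $2e^{-s}$. Given $N'$, apply Fact~\ref{fact:lls} to $\mu(\cdot\mid W)$ with parameters $(\eta/3,\sigma/M)$. This gives
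\[
|\hat\mu(Q)-\mu(Q)|\le\Big(1+\frac\eta3\Big)\frac\eta3(\mu(Q)+\sigma)+\frac\eta3\mu(Q)\le\eta(\mu(Q)+\sigma).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}

Since $Y^*$ is a mixture, some $h\in\cH_a$ has $R(h)\le\lambda$. By Fact~\ref{fact:base}, for each fixed $i$ it is likely that
\begin{equation}\label{eq:gi}
R_0(g_i)+2^iR_1(g_i)\le C_0(2^i\lambda+\beta).
\end{equation}

We first bound the errors of $\bar g_{\hat\imath}$, whenever $\hat\imath$ exists. Apply \eqref{eq:chernoff} to $g_i$ with $s=2^{I-i}D$. The failure probabilities sum to at most $2e^{-D}$, and $s/N_1\le2^{-i}\beta$. So it is likely that every retained $i$ has $R_1(g_i)\le12C_02^{-i}\beta$. A product rejects a point only if one of its factors does, so $R_1(\bar g_i)\le24C_02^{-i}\beta$.

Next condition on batch 1 and on the label-1 examples of batch 2, which determine the $\bar g_i$. These functions increase pointwise with $i$, and so $\hat R_0(\bar g_i)$ is nondecreasing. Consider the least retained $i'$ with $R_0(\bar g_{i'})>12C_0\beta$, if there is one. By \eqref{eq:chernoff} with $s=D$, it is likely that $\hat R_0(\bar g_{i'})>5C_0\beta$, and then $\hat\imath<i'$. Thus
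\begin{equation}\label{eq:accepted}
R_0(\bar g_{\hat\imath})\le12C_0\beta,\qquad R_1(\bar g_{\hat\imath})\le24C_02^{-\hat\imath}\beta.
\end{equation}

If $\lambda>\beta$, then \eqref{eq:accepted} and \eqref{eq:gi} with $i=0$ show that either possible pilot has $R_y(g)\le24C_0\lambda$.

If $\lambda\le\beta$, let $i^*\le I$ be the largest index with $2^{i^*}\lambda\le\beta$. By \eqref{eq:gi} and \eqref{eq:chernoff}, it is likely that $\hat R_1(g_{i^*})\le5C_02^{-i^*}\beta$ and $\hat R_0(g_{i^*})\le5C_0\beta$. Then $i^*$ is retained, and $\bar g_{i^*}\le g_{i^*}$ shows that $\hat\imath$ exists and $\hat\imath\ge i^*$. Maximality of $i^*$ gives $2^{-i^*}\beta\le2\max\{\lambda,D/N_1\}$. Now \eqref{eq:accepted} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}

We list candidate regions, discard the large ones, and merge the rest. The list enumerates labelings of a sample, as in \citet{hklm}, but only on the pilot's errors. The merging uses the promotion step of Winnow \citep{winnow}.

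Let $B=\Delta N=2^JD$, so that $B/N\le2^{-j}r$ for $j\le J$. Fix $j$. Each claim below fails with probability at most $Ce^{-B}$. Since $Je^{-B}\le e^{-D}$, a union bound over $j$ will finish the proof. By \eqref{eq:chernoff} and $\mu(E)\le r$, each batch has at most $3rN$ draws in $E$. Part b) is trivial if $\mu(S_h)>2^jr$, so fix $h$ with $\mu(S_h)\le2^jr$. The construction will not depend on $h$.

\paragraph{Listing.} Let $z_i=(x_i,y_i)$ be the draws of the first batch. Consider all index sets $K=\{i:z_i\in S_{h'}\cap E\}$ with $h'\in\cH_a$. The class $\{S_{h'}\}$ has VC dimension at most $d\le D$. By Sauer's lemma, the number of sets $K$ is at most
\[
(3erN/D)^D=(3e4^J)^D\le e^{2B}.
\]
Toss independent coins $\xi_i$ with $\bP(\xi_i=1)=4^{-j}$, and add a point $\bot$ that lies in no $S_{h'}$. For each $K$, replace $z_i$ by
\[
(x_i,0)\ \text{ if }\xi_i=1,\qquad(x_i,1)\ \text{ if }\xi_i=0\text{ and }i\in K,\qquad(\bot,0)\ \text{ otherwise}.
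\]
Run $\Base$ for the class $\{\mathbf 1_{S_{h'}}\}$ on these examples. Put the subset of $\cX$ on which its output equals $1$ on the list.

Let $F_h$ be the set obtained from the index set of our fixed $h$. For that index set the modified examples are i.i.d. Under their law, $S_h$ has error $4^{-j}\mu(S_h)\le2^{-j}r$, and any set $F$ has error at least $4^{-j}\mu(F)+\frac34\mu((S_h\cap E)\setminus F)$. Fact~\ref{fact:base} with $s=B$ bounds the error of the output by $3C_02^{-j}r$. Hence
\begin{equation}\label{eq:Fh}
\mu(F_h)\le3C_02^jr,\qquad\mu\big((S_h\cap E)\setminus F_h\big)\le4C_02^{-j}r.
\end{equation}

\paragraph{Discarding.} On the second batch, keep the listed sets with $\hat\mu(F)\le7C_02^jr$. By \eqref{eq:chernoff} with $s=B$, the set $F_h$ is kept. By \eqref{eq:chernoff} with $s=3B$ and a union bound over the list, every kept set has $\mu(F)\le20C_02^jr$. If no set is kept, let $V_j=\emptyset$.

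\paragraph{Merging.} Give each kept set weight $1$, and process the draws $z_1,\dots,z_N$ of the third batch in order. Before step $i$, let $T_i$ consist of the points $x$ for which the sets containing $x$ carry at least a fraction $2^{-j}$ of the total weight. If $z_i\in E$ and $x_i\notin T_i$, double the weight of every set containing $x_i$. Finally, let $V_j$ consist of the points that lie in at least $N/2$ of the sets $T_i$.

Markov's inequality gives $\mu(T_i)\le20C_04^jr$, and then $\mu(V_j)\le40C_04^jr$. This proves a).

Each update multiplies the total weight by at most $1+2^{-j}$, and there are at most $3rN$ updates. If $F_h$ is doubled $m$ times, then $2^m\le e^{2B}(1+2^{-j})^{3rN}$, so $m\le8\cdot2^{-j}rN$. Here $m$ counts the steps with $z_i\in(F_h\cap E)\setminus T_i$, and $T_i$ is determined before $z_i$ is seen. So \eqref{eq:chernoff} gives
\[
\frac N2\,\mu\big((F_h\cap E)\setminus V_j\big)\le\sum_i\mu\big((F_h\cap E)\setminus T_i\big)\le2m+2B\le18\cdot2^{-j}rN.
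\]
Together with \eqref{eq:Fh}, this proves b).\qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

\paragraph{Part a).} Condition on regions with $\mu(V_j)\le C_24^jr$, where $C_2\ge1$. For a constant $C_3\ge1$, put $\sigma_j=C_3j2^{-j}r$ and $M_j=C_3C_24^jr$. Then $M_j/\sigma_j\ge2$, and
\[
\log(M_j/\sigma_j)\le\log C_2+j\log8,\qquad\eta_j^2\sigma_jN=C_3jD/16.
\]
For $C_3$ large enough, Lemma~\ref{lem:local} therefore applies with $s=jD$ to each of the four classes $\{Q^\pm_{jy}(h):h\in\cH_a\}$, all of VC dimension at most $d$. The failure probabilities sum over $j$ to at most $Ce^{-D}$. So it is likely that, for all $h,j,y$,
\begin{align*}
(1-\eta_j)\mu(Q^+_{jy})&\le\hat\mu(Q^+_{jy})+\eta_j\sigma_j,\\
(1-\eta_j)\mu(Q^-_{jy})&\ge(1-2\eta_j)\hat\mu(Q^-_{jy})-\eta_j\sigma_j.
\end{align*}
The second line uses $(1-2\eta_j)(1+\eta_j)\le1-\eta_j$. Both lines are trivial for $h=g$. By Bernstein's inequality, it is also likely that $R_y(g)\le\hat R_y(g)+C\Delta$. Substitute these bounds into the identity
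\[
R_y(f_h)=R_y(g)+\sum_j(1-\eta_j)\big[\mu(Q^+_{jy})-\mu(Q^-_{jy})\big].
\]
Part a) follows, because $\sum_j\eta_j\sigma_j=\frac{C_3}4\Delta\sum_jj2^{-j/2}\le C\Delta$.

\paragraph{Part b).} Let $W_\infty$ be the complement of $\bigcup_jV_j$, and set
\[
\phi=\mathbf 1_{S_h\cap E}\Big(\mathbf 1_{W_\infty}+\sum_{j=1}^J2\eta_j\mathbf 1_{W_j}\Big)\in[0,1].
\]
Expanding $\hat R_y(h)-\hat R_y(g)$ into created and repaired errors shows that $U_y(h)\le\hat R_y(h)+\hat\mu(\phi)$.

We have $\mu(S_h)\le r+R(h)$. Lemma~\ref{lem:cover}b) at index $j-1$ gives $\mu(S_h\cap E\cap W_j)\le C2^{-j}(r+R(h))$ for $j\ge2$. For $j=1$ this holds because $\mu(E)\le r$. At index $J$, the same lemma gives $\mu(S_h\cap E\cap W_\infty)\le C2^{-J}(r+R(h))$. Hence
\[
\mu(\phi)\le C(r+R(h))\,2^{-J}\Big(1+\sum_j2^{-j/2}\Big)\le C\big(\Delta+2^{-J}R(h)\big).
\]
It is likely that $\hat\mu(\phi)\le2\mu(\phi)+D/N$, by \eqref{eq:chernoff}. By Bernstein's inequality, it is also likely that
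\[
\hat R_y(h)-R_y(h)\le\sqrt{2R(h)D/N}+D/N\le2^{-J}R(h)+C\Delta.
\]
Adding these bounds proves b).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We intersect $O(k)$ likely events, so the total failure probability is at most $\delta$ when $t_0$ is large enough. Note that $t\le Cu$. By Bernstein's inequality and the assumption on $n$,
\begin{equation}\label{eq:counts}
m_y\ge cnp_y\ge t+2,\qquad|w_y-\pi_y|\le C\sqrt{\pi_yt/n}\le\pi_y/2,\qquad N\ge cn\rho.
\end{equation}
In particular $\lambda\le\frac32L^*$. Condition on all attributes and labels. By Lemma~\ref{lem:pilot}, \eqref{eq:chernoff} and the minimality of $J$, every pilot satisfies
\begin{equation}\label{eq:r}
R(g)\le r\le C_1(\lambda+D/N)
\end{equation}
for an absolute constant $C_1$.

\paragraph{The predictor before leveling.} We claim that
\begin{equation}\label{eq:claim}
\sum_yw_y\bar e_y(f)\le\lambda+C\sqrt{\frac DN\Big(\lambda+\frac DN\Big)},\qquad w_y\bar e_y(f)\le C\Big(\lambda+\frac D{N_y}\Big).
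\end{equation}
If Step 2 is skipped, the sum is at most $2r\le4C_1D/N$, and the second bound is Lemma~\ref{lem:pilot}.

Otherwise \eqref{eq:r} gives $\lambda>D/N$ and $r\le2C_1\lambda$. Therefore $\Delta\le C\sqrt{\lambda D/N}\le C\lambda$, and both bounds follow once we show that $\sum_yw_y\bar e_y(f)\le\lambda+C\Delta$. By Lemma~\ref{lem:shrink}a) and linearity, this sum is at most $\min\Phi+C\Delta$. There are two cases.

If $\lambda>2r$, evaluate $\Phi$ at the pilots. Lemma~\ref{lem:shrink}b) gives $\min\Phi\le2r+C\Delta\le\lambda+C\Delta$.

If $\lambda\le2r$, use the comparator. By Carath\'eodory's theorem, each group has a mixture $q_a^*$ of at most three members of $\cH_a$ with error rates $(\ell_0,\ell_1)$. These members do not depend on the sample. Apply Lemma~\ref{lem:shrink}b) to them and average:
\[
\bE_{h\sim q_a^*}U_{ya}(h)\le w_y\ell_y+C(\Delta+2^{-J}\lambda)\le w_y\ell_y+C\Delta.
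\]
Again $\min\Phi\le\lambda+C\Delta$. This proves \eqref{eq:claim}.

\paragraph{Discrimination.} By Bernstein's inequality, Lemma~\ref{lem:level} applies with $\nu_y=\sqrt{2\bar e_y(f)t/m_y}+t/m_y$. By \eqref{eq:claim} and \eqref{eq:counts}, $\bar e_y(f)\le\min\{1,C(L^*/\pi_y+D/m_y)\}$. Also $t/m_y\le\min\{1,D/m_y\}$. The bound on $\Gamma_y(\tilde Y)$ follows.

\paragraph{Loss.} Let $\mathcal E=\sqrt{\frac D{n\rho}(L^*+\frac D{n\rho})}$. By \eqref{eq:claim},
\[
w_y\nu_y=\sqrt{2w_y\bar e_y(f)\,t/N_y}+t/N_y\le C\mathcal E.
\]
So Lemma~\ref{lem:level} gives $\sum_yw_y\bar e_y(\tilde Y)\le\sum_yw_y\ell_y+C\mathcal E$. It remains to replace $w_y$ by $\pi_y$. For $z\in[0,1]$, \eqref{eq:counts} gives $|w_y-\pi_y|z\le C\sqrt{\pi_yz\,t/n}$. Both $z=\ell_y$ and $z=\bar e_y(\tilde Y)$ satisfy $\pi_yz\le C(L^*+D/(n\rho))$, so each replacement costs at most $C\mathcal E$. Thus
\[
\cL(\tilde Y)\le\sum_y\pi_y\bar e_y(\tilde Y)\le L^*+C\mathcal E.
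\]
Solving the two bounds for $n$ gives \eqref{eq:n0}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $v=\log(1/\delta)\ge32$ and $\bar d=\max\{d,v\}$. By symmetry between the labels, it is enough to prove that
\begin{equation}\label{eq:four}
n\ge c\max\bigg\{\frac{\bar d}{\rho_1\epsilon},\ \frac{\sqrt{\bar dv}}{p_1\alpha},\ \frac{\tau\bar d}{\rho_1\epsilon^2},\ \frac{\tau v}{\pi_1p_1\alpha^2}\bigg\},\qquad\text{where }\rho_1=p_1/\pi_1.
\end{equation}
Fix a group $a$ with $P_{1a}=p_1$. In each construction the hypotheses ignore $A$, and only the law of $X$ in cell $(1,a)$ varies. We write $f(x)$ for $f(x,a)$. Say that an output $f$ \emph{succeeds} if it meets both requirements. Success implies
\begin{equation}\label{eq:success}
\pi_0e_{0a}(f)+\pi_1e_{1a}(f)\le\cL(f)+\alpha\le\cL(Y^*)+2\epsilon.
\end{equation}
If no output succeeds for both of two distributions, then the Bretagnolle--Huber inequality \citep[Chapter 2]{tsy} gives $2\delta\ge\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the sample. In that case $\mathrm{KL}\ge v/2$.

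\subsection{The terms that do not involve $\tau$}

Let $\cX=[0,1]\cup\{x_1\}$, with $x_1$ a separate point. Let $\cH$ consist of the indicators of sets formed by $x_1$ and at most $d$ other points. Its VC dimension is $d$. In every group, negative examples are uniform on $[0,1]$. Outside group $a$, positive examples equal $x_1$.

Draw $Z_1,\dots,Z_d$ independently, each equal to $x_1$ with probability $1/2$ and uniform on $[0,1]$ otherwise. Fix $\omega\in(0,1/2]$. A positive example in group $a$ picks each index $i$ with probability $\omega/d$, and then equals $Z_i$. With the remaining probability it equals $x_1$. For every realization of the $Z_i$, some $Y^*\in\cH$ has zero loss and is therefore non-discriminatory. So the learner's failure probability, averaged over the $Z_i$, is at most $\delta$.

Let $T$ be the set of indices that no example picks. Then
\begin{equation}\label{eq:unseen}
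np_1\omega\le\bar d/4\quad\Longrightarrow\quad\bP(|T|\ge d/2)\ge e^{-v/2}.
\end{equation}
If $\bar d=d$, Markov's inequality gives probability at least $1/2$. If $\bar d=v$, no index is picked with probability $(1-p_1\omega)^n\ge e^{-2np_1\omega}\ge e^{-v/2}$.

Condition on the sample, the picks and the learner's randomness, and suppose $|T|\ge d/2$. This fixes $f$ and $T$, and leaves $(Z_i)_{i\in T}$ i.i.d.\ with their original law. By \eqref{eq:success}, success requires $e_{ya}(f)\le1/16$ for both $y$. It therefore requires
\begin{equation}\label{eq:reasonable}
\int_0^1f(x)\,dx\le1/16,\qquad f(x_1)\ge7/8.
\end{equation}
If \eqref{eq:reasonable} is false, the learner fails surely, so assume it holds. The variables $\xi_i=1-f(Z_i)$, $i\in T$, then satisfy
\[
\bE\xi_i\ge\tfrac{15}{32},\qquad\bP(\xi_i\le\tfrac14)\ge\tfrac12,\qquad\bP(\xi_i\ge\tfrac34)\ge\tfrac14.
\]
Moreover $e_{1a}(f)=z_0+\frac\omega d\sum_{i\in T}\xi_i$, where $z_0\ge0$ is fixed by the conditioning.

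\paragraph{First term.} Take $\omega=16\epsilon/\pi_1\le1/2$. Markov's inequality applied to $\sum(1-\xi_i)$ shows that $\sum\xi_i>|T|/4$ with probability at least $1/4$. In that event $\pi_1e_{1a}(f)>\pi_1\omega/8=2\epsilon$, and the learner fails. If $np_1\omega\le\bar d/4$, then by \eqref{eq:unseen} it would fail with probability at least $e^{-v/2}/4>\delta$. Hence $n>\bar d/(64\rho_1\epsilon)$. In particular $np_1>\bar d/2$.

\paragraph{Second term.} Now take $\omega=\bar d/(4np_1)$, which is below $1/2$ by the last inequality. Let $s=|T|$ and $b=\min\{s,\lfloor v/32\rfloor\}\ge1$. We claim that for every real $z$,
\begin{equation}\label{eq:anti}
\bP\Big(\Big|\sum_{i\in T}\xi_i-z\Big|\ge\frac{\sqrt{sb}}{24}\Big)\ge e^{-v/4}.
\end{equation}
Let $\zeta_i=\xi_i-\xi_i'$, where the $\xi_i'$ are independent copies. The $\zeta_i$ are symmetric and bounded by $1$, and $\bE\zeta_i^2\ge1/16$. A sum $S$ of $l$ of them has $\bE S^2\ge l/16$ and $\bE S^4\le3l^2$. The Paley--Zygmund inequality and symmetry give
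\[
\bP(S\ge\sqrt l/8)\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac1{768}>e^{-8}.
\]
Partition $T$ into $b$ blocks, each of length at least $s/(2b)$. With probability at least $e^{-8b}\ge e^{-v/4}$, every block satisfies this event, and then $\sum\zeta_i\ge\sqrt{sb}/12$. By symmetry, $|\sum\zeta_i|\ge\sqrt{sb}/12$ with probability at least $2e^{-v/4}$. In that event, $\sum\xi_i$ or $\sum\xi_i'$ is at distance at least $\sqrt{sb}/24$ from $z$. This proves \eqref{eq:anti}.

For another group $a'$, the rate $e_{1a'}(f)=1-f(x_1,a')$ is fixed by the conditioning. Combine \eqref{eq:unseen} and \eqref{eq:anti}. With probability at least $e^{-3v/4}>\delta$, either \eqref{eq:reasonable} is false or
\[
\Gamma(f)\ge c\,\frac\omega d\sqrt{d\min\{d,v\}}=c\,\frac{\sqrt{\bar dv}}{4np_1}.
\]
So $\alpha$ is at least this quantity, which gives the second term of \eqref{eq:four}.

\subsection{The terms that involve $\tau$}

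\paragraph{Third term.} If $\tau<64\epsilon$, it is dominated by the first. Otherwise let $\theta=32\epsilon/\tau\le1/2$ and $\beta_y=\tau/\pi_y\le1$. The domain consists of $x_0$, $x_1$ and the pairs $(i,s)$ with $1\le i\le d$ and $s=\pm1$. For $\sigma\in\{\pm1\}^d$, let $h_\sigma$ equal $1$ exactly on $x_1$ and the points $(i,\sigma_i)$. This class has VC dimension $d$.

In group $a$, negatives put mass $\beta_0/(2d)$ on each $(i,s)$ and the rest on $x_0$. Positives put mass $\beta_1(1+\theta s\sigma_i)/(2d)$ on $(i,s)$ and the rest on $x_1$. In the other groups, negatives put mass $\beta_0/2$ on $x_1$ and the rest on $x_0$. Positives there put mass $\beta_1(1-\theta)/2$ on $x_0$ and the rest on $x_1$. Then $h_\sigma$ is non-discriminatory, with loss $\tau(1-\theta/2)\le\tau$, and
\[
\sum_y\pi_ye_{ya}(f)-\cL(h_\sigma)\ge\frac{\tau\theta}{2d}\sum_{i,s}|f(i,s)-h_\sigma(i,s)|.
\]
By \eqref{eq:success}, success makes the last sum at most $d/8$. Let $\hat\sigma_i$ be a sign $s$ that maximizes $f(i,s)$. Each wrong sign contributes at least $1$ to the sum, so success leaves at most $d/8$ wrong signs.

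Flipping one sign changes the law of the sample by a divergence of
\[
\frac{n\rho_1\tau}d\,\theta\log\frac{1+\theta}{1-\theta}\le\frac Kd,\qquad\text{where }K=3n\rho_1\tau\theta^2=\frac{3072\,n\rho_1\epsilon^2}\tau.
\]
If $K\le d/8$, Pinsker's inequality shows that for uniform $\sigma$ each sign is wrong with probability at least $3/8$. But the expected number of wrong signs is at most $d/8+\delta d<3d/8$. Hence $K>d/8$. Also, no output succeeds for both $\sigma$ and $-\sigma$, whose divergence is at most $K$. Hence $K\ge v/2$. These two bounds give the third term.

\paragraph{Fourth term.} Let $\ell=\tau/(2\pi_1)\le1/2$. If $\ell<3\alpha$, this term is dominated by the second, so suppose $\ell\ge3\alpha$. Take $\cX=\{x_0,x_1,x_2\}$, and let $\cH$ consist of $h=\mathbf 1_{\{x_1,x_2\}}$ and $h'=\mathbf 1_{\{x_1\}}$. All negatives equal $x_0$. Outside group $a$, positives put mass $\ell$ on $x_0$, mass $3\alpha$ on $x_2$, and the rest on $x_1$.

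In group $a$, positives put mass $\ell$ on $x_0$ in the first distribution and mass $\ell+3\alpha$ in the second, with the rest on $x_1$. Then $h$ is non-discriminatory in the first distribution and $h'$ in the second, each with loss at most $\tau$. By \eqref{eq:success}, success in the first implies
\[
(\pi_0-\tau/2)f(x_0)+\pi_1(1-\ell)(1-f(x_1))\le2\epsilon.
\]
Both coefficients are at least $\pi_{\min}/2$, so $f(x_1)-f(x_0)\ge7/8$. The rate $e_{1a}(f)$ thus differs between the two distributions by at least $21\alpha/8>2\alpha$, while the rates of the other groups are unchanged. No output succeeds for both. Bounding the Bernoulli divergence by the $\chi^2$ divergence,
\[
\frac v2\le\mathrm{KL}\le np_1\frac{(3\alpha)^2}{\ell(1-\ell)}\le\frac{36\,n\pi_1p_1\alpha^2}\tau.
\]
This gives the last term of \eqref{eq:four} and completes the proof.\qed

\end{document}
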